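# Exact exhaustion of the type I error level at event-driven cutoffs, and the worst case of current practice

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials with progression-free survival (PFS) and overall survival (OS) as primary endpoints often analyse both when one of them reaches a target number of events. Closed tests that use the correlation of the log-rank statistics exhaust the family-wise error rate (FWER), but only asymptotically and for one regular model at a time. Permuting the assignments gives no finite-sample guarantee, because treatment can affect the cutoff and the dependence between endpoints while a null hypothesis is true.

We first determine the worst case of current practice. At a cutoff triggered by another endpoint, the sharp asymptotic bound for the type I error of the log-rank test is $\alpha+\frac14e^{-z^2/2}$, where $z=\Phi^{-1}(1-\alpha)$. This is 0.062 for $\alpha=0.025$. Inflation also occurs in a fixed illness-death model.

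We then show that the level can nevertheless be exhausted exactly. Every exhaustive Gaussian closed test, for any number of endpoints and event-driven analyses, has a randomized version whose local tests have level exactly $\alpha$. This holds at every sample size and for every distribution satisfying the marginal null hypotheses. In regular models, the exact and the asymptotic tests agree with probability tending to one.

## 1 Introduction

Many oncological trials are meant to support an early claim on PFS and a later claim on OS. The interim cutoff is typically set by a count of PFS events, and OS is examined on that date as well. A drug may delay progression without prolonging life, so the type I error for OS must be controlled whatever treatment does to PFS.

Wei and Lachin (1984) and Lin (1991) derived the joint normal limit of several log-rank statistics at fixed dates. Anderson et al. (2022) built such correlations into group-sequential closed tests (Marcus et al., 1976). Danzer et al. (2025) extended this approach to event-driven cutoffs and obtained procedures that exhaust the FWER asymptotically. Like Sørensen et al. (2026), they replace each cutoff by its deterministic limit. The finite-sample work of Rühl et al. (2023) concerns cutoffs triggered by the analysed endpoint itself. Danzer et al. observe inflation in small samples and suggest permutation methods, but they leave open whether the necessary exchangeability holds.

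Exchangeability fails in two places. First, a PFS-driven cutoff depends on the assignments whenever treatment affects PFS. Second, equal marginal distributions do not imply equal joint distributions, which the procedure of Westfall and Young (1993) needs for exactness (Huang et al., 2006). Chung and Romano (2016) resolve the second problem asymptotically. This leaves two questions. How wrong can the usual analysis be? And can the level be exhausted in an actual finite sample, without loss of asymptotic power?

We answer both. The worst-case error equals the constant that Proschan and Hunsberger (1995) found for *unblinded* sample size recalculation, although the cutoff uses only a pooled event count. Risks from blinded secondary endpoints are known for sample size reassessment (Posch and Proschan, 2012; Żebrowska et al., 2016). Here they arise in a design that is never modified. Our main result is that exact exhaustion is possible despite this. To our knowledge, no earlier procedure using the dependence between endpoints has a finite-sample guarantee at such cutoffs under marginal null hypotheses alone.

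The construction draws on two classical ideas. One is to obtain similar tests from unbiased estimators of zero (Wijsman, 1958). The other is the leave-one-out form of Stein's method, with the Ornstein–Uhlenbeck solution of Barbour (1990) and Götze (1991). Romano and Wolf (2000) and Austern and Mackey (2022) obtain valid and efficient inference for a bounded mean by bounding the error of the normal approximation. We estimate that error without bias, together with the error caused by the cutoffs, and subtract it.

Section 2 treats the usual analysis and Section 3 the exact procedure. Practical issues and a discussion follow in Sections 4 and 5. Formal statements and proofs are in the technical appendix.

## 2 Distribution of log-rank statistics at event-driven cutoffs

Patient $i\le n$ enters at calendar time $R_i$, receives treatment $Z_i\in\{0,1\}$ and drops out after a time $C_i$. There is an event time $T_{E,i}>0$ for each of $m$ endpoints $E\in\mathcal E$. At calendar time $t$ we observe
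$$X_{E,i}(t)=T_{E,i}\wedge C_i\wedge(t-R_i)_+,\qquad \Delta_{E,i}(t)=\mathbf 1\{T_{E,i}\le C_i\wedge(t-R_i)_+\}.$$

**Model.** Given all assignments and entry dates, the patients are independent, $C_i$ is independent of the event times, and the joint law of the event times depends only on $Z_i$.

The hypothesis $H_E$ states that $T_E$ has the same distribution in both arms. We write $H_J=\bigcap_{E\in J}H_E$ and fix $0<\alpha<1/2$.

The date of an event is $R_i+T_{E,i}$ if $T_{E,i}\le C_i$, and $\infty$ otherwise. Dates may be capped at a prespecified latest date. Each analysis $l=1,\dots,L$ has a trigger endpoint, whose $j$-th smallest event date is denoted by $\tau_l(j)$. The cutoff is $A_l=\tau_l(d_l)$ for a target number $d_l$. Analysis $l$ takes place once $A_1,\dots,A_l$ have been reached.

For a set $I$ of patients, let $\bar Z^I_E(t,s)$ be the mean of $Z_i$ over those $i\in I$ with $X_{E,i}(t)\ge s$. Define
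$$W^I_E(t)=\sum_{i\in I}\Delta_{E,i}(t)\bigl\{Z_i-\bar Z_E^I(t,X_{E,i}(t))\bigr\},\qquad U_E(t)=n^{-1/2}\,W_E^{\{1,\dots,n\}}(t).$$
The log-rank test rejects if $U_E/\hat\sigma_E\le -z$, where $\hat\sigma_E^2$ is the usual hypergeometric variance estimate.

### 2.1 The worst case

Consider a single cutoff $A$, simple 1:1 randomization and equal censoring in both arms. Theorem 1 shows that, for any sequence of null models with non-vanishing information,
$$\limsup_{n\to\infty}\ \mathbb P\bigl[U_E(A)/\hat\sigma_E(A)\le -z\bigr]\le\alpha+\tfrac14e^{-z^2/2}. \tag{1}$$
No smaller constant is possible. The same is true of the test that re-randomizes the assignments in the data observed at $A$.

The reason is that the pooled count of trigger events can be correlated with the log-rank statistic. When trigger events become sparse, this count selects between dates with quite different correlations. In a fixed illness-death model with a PFS plateau and no OS effect, the limiting error of the OS test can be arbitrarily close to 0.036 at $\alpha=0.025$. This example lies outside the theory of Danzer et al., whose proof uses a continuous quantile function for the event dates.

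### 2.2 Which assignments remain exchangeable

The ordering $T_{\mathrm{PFS}}\le T_{\mathrm{OS}}$ does preserve some exchangeability. A patient who died before the cutoff would have contributed one PFS event under either treatment. Lemma 3 shows that the assignments of these patients may be re-randomized exactly. Under simple 1:1 randomization, the number of deaths in the experimental arm is therefore exactly binomial given the total number. The inflation enters through the survivors, whose assignments the log-rank test also uses.

## 3 Exhausting the type I error rate in finite samples

### 3.1 The Gaussian procedure

Let $y\in\mathbb R^{mL}$ have one coordinate for each pair $(E,l)$, and let $\Sigma$ be positive definite. A *Gaussian procedure* specifies, for each nonempty $J\subset\mathcal E$, Borel sets $\mathcal R_1^J\subset\dots\subset\mathcal R^J_L$ of pairs $(y,\Sigma)$. Membership in $\mathcal R_l^J$ depends only on entries for endpoints in $J$ and analyses up to $l$. We require
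$$\mathbb P[(G,\Sigma)\in\mathcal R_L^J]=\alpha\qquad\text{for every }\Sigma\text{ and }G\sim\mathcal N(0,\Sigma). \tag{2}$$

The local test of $H_J$ rejects at the first $l$ with $(y,\Sigma)\in\mathcal R_l^J$. The closed test rejects $H_E$ once all $H_J$ with $E\in J$ are locally rejected. It is *consonant* if local rejection of $H_{\mathcal E}$ implies rejection of some $H_E$ by the last analysis.

The designs of Danzer et al. have this form when information fractions are computed from the variances. Their inflation factors are chosen to achieve (2).

Our exact version tosses a coin before the trial. It follows an ordinary branch with probability $1-\lambda$ and a correction branch with probability $\lambda$.

### 3.2 The ordinary branch

Choose integers $b,w\ge1$ with $b+w\le\min_l d_l$, and a number $\varepsilon>0$. Partition the patients in advance into blocks $\mathcal B_k$ of size $b$, the last of which may be smaller. For a vector of dates $\mathbf t=(t_1,\dots,t_L)$, put
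$$x_k(\mathbf t)=n^{-1/2}\bigl(W_E^{\mathcal B_k}(t_l)\bigr)_{E,l},\qquad S(\mathbf t)=\sum_kx_k(\mathbf t),\qquad V(\mathbf t)=\sum_kx_k(\mathbf t)x_k(\mathbf t)^\top .$$
Thus $S$ consists of log-rank statistics stratified by block.

Draw independent indices $\nu_l$, uniform on $\{d_l-b-w+1,\dots,d_l-b\}$. Write $\tau(\nu)=(\tau_l(\nu_l))_l$ for the resulting dates, which lie at or before the cutoffs. Independently, draw a matrix $Q$ from a fixed smooth density with compact support in the positive definite matrices, and then $\eta\sim\mathcal N(0,Q)$. The ordinary branch applies the Gaussian procedure to
$$\bigl(S(\tau(\nu))+\varepsilon\eta,\ \ V(\tau(\nu))+\varepsilon^2Q\bigr). \tag{3}$$
Its decisions at analysis $l$ use only data available at that time.

### 3.3 The correction branch

For positive semidefinite $V$ and $G_V\sim\mathcal N(0,V)$, define
$$h^J(s,V)=\mathbb P\bigl[(s+\varepsilon\eta,V+\varepsilon^2Q)\in\mathcal R^J_L\bigr],$$
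$$u^J(s,V)=\int_0^1\mathbb E\,\nabla_sh^J\bigl(\beta s+\sqrt{1-\beta^2}\,G_V,\;V\bigr)\,d\beta .$$
Let $g_k^J=x_k^\top u^J(S-x_k,\,V-x_kx_k^\top)$, a function of $\mathbf t$. Let $\tau^{-k}(\nu)$ be defined like $\tau(\nu)$, but counting only trigger events outside block $k$. These dates also lie at or before the cutoffs. With $\mathbb E_\nu$ denoting the average over $\nu$ for fixed data, put
$$\Psi^J=\sum_k\mathbb E_\nu\, g^J_k(\tau^{-k}(\nu)),\qquad B^J=\mathbb E_\nu\, h^J\bigl(S(\tau(\nu)),V(\tau(\nu))\bigr)-\alpha-\Psi^J. \tag{4}$$

Under $H_J$, the statistic $\Psi^J$ has mean exactly zero. Hence $B^J$ is an unbiased estimate of the level error of the ordinary branch. Lemma 5 shows that, for *every data set*,
$$|B^J|\le\delta:=K\Bigl(\frac{b^2}{\varepsilon^3\sqrt n}+\frac{2Lb\sqrt n}{\varepsilon w}\Bigr). \tag{5}$$
Here $K$ is computed from the joint density $f$ of $(\eta,Q)$. It is the sum of the $L^1$ norms of all derivatives $\partial_{\eta_i}f$, $\partial_{\eta_i}\partial_{\eta_j}\partial_{\eta_k}f$ and $\partial_{\eta_i}\partial_{Q_{jk}}f$.

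Set $\lambda=2m\delta/(\alpha+2m\delta)$. The correction branch waits until the last analysis and rejects $H_J$ locally if
$$\zeta_J\le\alpha-\frac{1-\lambda}{\lambda}B^J. \tag{6}$$
To generate the $\zeta_J$, draw independently a uniform $\zeta\in[0,1]$ and a uniform endpoint $E^*$. With $c=|J|/m$, put $\zeta_J=c\zeta$ if $E^*\in J$ and $\zeta_J=c+(1-c)\zeta$ otherwise. Each $\zeta_J$ is uniform on $[0,1]$.

### 3.4 Error rates and power

Theorem 2 states that, for every $n$ and every distribution in $H_J$,
$$\mathbb P[H_J\text{ is locally rejected}]=\alpha .$$
The closed test therefore controls the FWER strongly. If the Gaussian procedure is consonant, the FWER *equals* $\alpha$ under the global null hypothesis. No Markov property, smoothness or convergence of the cutoffs is needed.

For the choice
$$b=\lceil\log n\rceil,\qquad w=\lceil n^{3/4}\rceil,\qquad\varepsilon=n^{-1/8}, \tag{7}$$
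we have $\lambda=O(n^{-1/8}\log^2n)$. Theorem 3 shows that in regular models each exact local test then asymptotically agrees with its Gaussian counterpart, including the analysis at which it rejects. The power gained from the correlation is thus retained in full as $n\to\infty$.

## 4 Practical issues

**Relevance of the worst case.** The bound (1) does not describe typical trials. By Lemma 2, the usual test has asymptotic level $\alpha$ if the relevant correlation is nearly constant over the likely cutoff dates. The danger arises when only of order $\sqrt n$ trigger events occur during a period in which information on the tested endpoint grows substantially. The models approaching (1) depend on $n$ and have tied event times.

**Length of the window.** The ordinary branch alone has level within $\delta$ of $\alpha$, uniformly over all null distributions. The need for $w\gg\sqrt n$ in (5) is not an artefact of the proof. Moving the cutoff by $O(\sqrt n)$ events does not remove the inflation of the log-rank test (Theorem 1(iii)).

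**Cost of exactness.** The procedure uses external randomization, and its constants have not been optimized. At common trial sizes $\lambda$ will be close to one, so that it has little power. Theorems 2 and 3 settle what is attainable, but they do not yet give a competitive small-sample method. We report no simulations. The exact test of Section 2.2 has no tuning constants and can be used directly, at the price of ignoring the information carried by the survivors' assignments.

## 5 Discussion

A cutoff triggered by another endpoint cannot always be ignored, even asymptotically, and (1) is the precise limit of the damage. Yet neither such cutoffs nor the lack of joint exchangeability prevents exact exhaustion of the level, and neither forces a first-order loss of power.

The proof of exactness uses only that the block statistics are bounded and centred at fixed dates. It therefore extends to log-rank statistics with bounded predictable weights and to combination tests built from them. Open problems are the smallest finite-sample power loss of an exact procedure, and the sharp version of (1) when PFS is the trigger and OS is tested.

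## A Technical appendix

When one endpoint and one date $t$ are fixed, we suppress them. Let $Y_i(s)=\mathbf 1\{X_i\ge s\}$, $N_i(s)=\Delta_i\mathbf 1\{X_i\le s\}$ and $M_i=N_i-\int Y_i\,d\Lambda$. Here $\Lambda$ is the common cumulative hazard under $H_E$, with survival function $S_T$ and Nelson–Aalen estimate $\hat\Lambda$. Symbols without the index $i$ denote sums over the patients considered.

Given the assignments and entry dates, the $M_i$ are orthogonal square-integrable martingales with $d\langle M_i\rangle\le Y_i\,d\Lambda$ (Andersen et al., 1993).

**Lemma 1.** *Assume $H_E$, and let $I$ be a fixed set of $q$ patients.*

*(i) We have $|W^I|\le q$, and $W^I$ has mean zero given the assignments and entry dates.*

*(ii) For i.i.d. patients, put $\bar z(s)=\mathbb P[Z=1\mid X\ge s]$ and $\psi_i=\int(Z_i-\bar z)\,dM_i$. Then*
$$\mathbb E\Bigl(W^I-\sum_{i\in I}\psi_i\Bigr)^2\le1+\log q,\qquad \mathbb E\sum_{i\in I}\bigl(\hat\Lambda(X_i)-\Lambda(X_i)\bigr)^2\le1+\log q .$$

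*Proof.* Since $\sum_i(Z_i-\bar Z)Y_i=0$, we have $W^I=\sum_i\int(Z_i-\bar Z)\,dM_i$. This gives the mean in (i), and the bound is immediate.

The differences in (ii) are $\int(\bar z-\bar Z)\,dM$ and $\int (Y_i/Y)\,dM$. Given $Y(s)$, the variable $Y(s)\bar Z(s)$ is binomial with success probability $\bar z(s)$. Both expectations are therefore at most
$$\int\mathbb P[Y(s)>0]\,d\Lambda(s)\le\int\min\{1,qS_T(s-)\}\,d\Lambda(s)\le\int_0^1\min\{1/y,q\}\,dy=1+\log q.\qquad\square$$

### A.1 The usual analysis

In Lemma 2 and Theorem 1, patients are i.i.d. from a law that may depend on $n$. The variables $Z$, $T$ and $(R,C)$ are independent, and $\mathbb P[Z=1]=1/2$. The trigger date $D$ may depend on them arbitrarily. The cutoff $A$ is the $d$-th smallest $D_i$, with $d/n\to r\in(0,1)$.

Put $a(t)=\Delta(t)-\Lambda(X(t))$ and $v(t)=\mathbb E\,a(t)^2$. Non-vanishing information means that $\mathbb P[v(A)\ge v_0]\to1$ for some $v_0>0$.

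Write $D_i=F^{-1}(\omega_i)$ with uniform $\omega_i$, enlarging the probability space if necessary. Then $A=F^{-1}(\omega^*)$, where $\omega^*$ is the $d$-th smallest $\omega_i$. With $\tilde Z=2Z-1$, define
$$\xi(t)=-\frac{\tilde Za(t)}{\sqrt{v(t)}},\qquad\rho_n(t)=\operatorname{Corr}\bigl(\xi(t),\mathbf 1\{\omega>d/n\}\bigr),\qquad\chi_n(y)=\frac{\sqrt n\,(y-d/n)}{\sqrt{r(1-r)}} .$$
By the central limit theorem for uniform order statistics, $\chi_n(\omega^*)$ is asymptotically standard normal.

**Lemma 2.** *Along any subsequence on which $(\chi_n(\omega^*),\rho_n(A))$ converges in distribution to $(G_1,\rho)$,*
$$-U(A)/\hat\sigma(A)\ \overset{\mathcal D}{\to}\ \rho\, G_1+\sqrt{1-\rho^2}\,G_2,$$
*where $G_2$ is standard normal and independent of $(G_1,\rho)$. The critical value of the re-randomization test, on the standardized scale, converges in probability to $-z$.*

*Proof.* The scores $\hat a_i=\Delta_i-\hat\Lambda(X_i)$ satisfy
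$$W=\tfrac12\sum_i\tilde Z_i\hat a_i,\qquad\sum_i\hat a_i^2=\sum_s\frac{dN\,(Y-dN)}{Y},$$
while $n\hat\sigma^2=\sum_s\bar Z(1-\bar Z)\,dN\,(Y-dN)/(Y-1)$.

Over all dates and times there are at most $(n+1)^2$ risk sets, and they do not depend on the assignments. By Hoeffding's inequality, $\bar Z\to1/2$ uniformly over those with at least $\sqrt n$ members. At any date, at most $\sqrt n$ events occur in smaller risk sets. Hence $\hat\sigma^2-\sum_i\hat a_i^2/(4n)\to0$ in probability.

Since $\sum_s dN/Y\le1+\log n$, we have $|\hat a_i|\le1+\log n$. For the same reason, deleting one patient changes $W$ and $\sum_i\hat a_i^2$ by at most $2+\log n$.

Condition on $\omega^*=y$ and delete the patient who attains it. It suffices to treat arbitrary sequences of $y$ for which $\chi_n(y)$ is bounded and $t=F^{-1}(y)$ has $v(t)\ge v_0$. The remaining patients have their i.i.d. law conditioned on exactly $d-1$ of the $\omega_i$ being below $y$. That event has probability at least a constant times $n^{-1/2}$. Events of i.i.d. probability $o(n^{-1/2})$ therefore remain negligible.

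Under the i.i.d. law, Lemma 1 and Markov's inequality give $\sum_i(\hat a_i-a_i)^2\le n^{2/3}$, except with probability $o(n^{-1/2})$. Hoeffding's inequality then gives $|\sum_i\tilde Z_i(\hat a_i-a_i)|\le n^{2/5}$, with the same exception. We may thus replace $\hat a_i$ by $a_i$.

Conditionally, the sample consists of $d-1$ independent draws given $\omega<y$ and $n-d$ independent draws given $\omega>y$. Their $\xi(t)$ have uniformly bounded fourth moments, because $\Lambda(T)$ is stochastically at most one plus a standard exponential variable. With $\rho'=\operatorname{Corr}(\xi(t),\mathbf 1\{\omega>y\})=\rho_n(t)+o(1)$, the two means are
$$-\rho'\sqrt{(1-y)/y}\qquad\text{and}\qquad\rho'\sqrt{y/(1-y)} .$$
So $n^{-1/2}\sum_i\xi_i(t)$ has mean $\rho_n(t)\chi_n(y)+o(1)$ and variance $1-\rho_n(t)^2+o(1)$. Also $n^{-1}\sum_i\xi_i(t)^2\to1$. The central limit theorem proves the first claim. The second follows from $\max_i\hat a_i^2/\sum_i\hat a_i^2\to0$. $\square$

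**Theorem 1.** *The following hold for the log-rank test and for its re-randomization version.*

*(i) The bound (1) holds for every sequence of models as above.*

*(ii) For each $\kappa\in(0,1)$, there is such a sequence within the model of Section 2 whose type I error converges to*
$$\alpha+\frac{\pi/2-\arcsin\sqrt\kappa}{2\pi}\,e^{-z^2/2}.$$
*Hence (1) is sharp.*

*(iii) There is a fixed illness-death model with continuous event times in which the OS test at a PFS-driven cutoff has limiting type I error above $\alpha$. This remains so if the target number is shifted by $O(\sqrt n)$.*

*Proof.* Let $G_1,G_2$ be independent standard normal variables, and let $\Theta\subset[-\pi/2,\pi/2]$ be a closed interval. Then
$$\mathbb P\Bigl[\max_{\theta\in\Theta}(G_1\sin\theta+G_2\cos\theta)\ge z\Bigr]=\alpha+\frac{|\Theta|}{2\pi}e^{-z^2/2}. \tag{8}$$
Indeed, the event consists of a sector of angle $|\Theta|$ outside the disc of radius $z$, and two pieces of probability $\alpha/2$ each.

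(i) Given $(R,C)$, the variable $a(t)$ is a martingale evaluated at a time that increases with $t$. Thus $\mathbb E\,a(s)a(t)=v(s\wedge t)\ge0$, and the angle in $L^2$ between $\xi(s)$ and $\xi(t)$ is at most $\pi/2$. By the triangle inequality for angles, all values $\arcsin\rho_n(t)$ lie in one interval of length $\pi/2$. Pass to a subsequence along which this interval and the pair in Lemma 2 converge, and apply (8).

(ii) Let $R$ be uniform on $[0,1]$, let $C=\infty$, and let $T$ be uniform on $\{3,5\}$. The event
$$\Gamma=\{Z=1,T=5\}\cup\{Z=0,T=3\}$$
has probability $1/2$. For $3<t\le4$ we have $\operatorname{Corr}(\xi(t),\mathbf 1_\Gamma)=\sqrt{t-3}$.

Outside $\Gamma$, let the trigger event occur at time 1 after entry. On $\Gamma$, draw its time independently from a law $\mu_n$ with mass $n^{-1/4}$ at $2+\kappa$, with
$$\mu_n((y,3])=\frac{z}{2\sqrt{n(y-2)}}\qquad(2+\kappa\le y<3),$$
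and with the remaining mass at 4.

Choose $d$ so that $\chi_n(F(3+\kappa))\to z\sqrt\kappa$. Then $r=1/2$. On $(3+\kappa,4)$ we have $F'(t)=\frac12\mu_n((t-1,3])$, so that $\chi_n(F(t))\to z\sqrt{t-3}$ uniformly. Just outside this interval, $F'\ge n^{-1/4}/2$. Moreover, $\{\omega>d/n\}$ and $\Gamma$ differ by an event of vanishing probability.

It follows that $v(A)\ge\kappa/4-o_{\mathbb P}(1)$, and Lemma 2 applies with
$$\rho=\min\bigl\{1,\max\{\sqrt\kappa,\,G_1/z\}\bigr\}.$$
For $G_1<z$, the function $(z-G_1\sin\theta)/\cos\theta$ has derivative $(z\sin\theta-G_1)/\cos^2\theta$. So $\theta=\arcsin\rho$ minimizes the threshold for $G_2$ over $\Theta=[\arcsin\sqrt\kappa,\pi/2]$. For $G_1>z$, rejection is certain. The limiting rejection event is therefore the one in (8).

(iii) Let $R=0$ and $C=\infty$, and let $T_{\mathrm{OS}}$ be standard exponential in both arms. Fix $0<t_a<t_b=\log(10/3)$. The event $\Gamma=\{Z=1,T_{\mathrm{OS}}>t_b\}$ has probability 0.15. On $\Gamma$, put $T_{\mathrm{PFS}}=T_{\mathrm{OS}}$. Elsewhere, let $T_{\mathrm{PFS}}$ be the minimum of $T_{\mathrm{OS}}$ and an independent uniform variable on $(0,t_a)$.

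Then $F=0.85$ precisely on $[t_a,t_b]$. For $d=\lceil0.85n\rceil$, the cutoff tends to $t_a$ when $G_1<0$ and to $t_b$ when $G_1>0$. For $t\le t_b$,
$$\rho_n(t)\to\rho(t)=\sqrt{3/17}\;\frac{t}{\sqrt{1-e^{-t}}},$$
which is increasing.

The derivative of a bivariate normal upper orthant probability with respect to the correlation is the density at the corner (Plackett, 1954). By Lemma 2, the limiting error is therefore
$$\alpha+\frac1{2\pi}\int_{\arcsin\rho(t_a)}^{\arcsin\rho(t_b)}\exp\Bigl(-\frac{z^2}{2\cos^2\theta}\Bigr)d\theta>\alpha .$$
Here $\rho(t_b)\approx0.6045$. For $\alpha=0.025$, the expression tends to about 0.0364 as $t_a\to0$. Shifting $d$ by $O(\sqrt n)$ replaces the threshold 0 for $G_1$ by a bounded constant, and the same derivative remains positive. $\square$

**Lemma 3.** *Assume $H_{\mathrm{OS}}$ and $T_{\mathrm{PFS}}\le T_{\mathrm{OS}}$. Suppose the assignments are drawn from a known scheme, independently of $\mathcal O=(R_i,C_i,T_{\mathrm{OS},i})_{i\le n}$. Let $\mathcal D$ be the set of patients whose death is observed strictly before a PFS-driven cutoff $A$. Given $\mathcal O$, $A$ and the assignments outside $\mathcal D$, the assignments in $\mathcal D$ follow the scheme's conditional law given those outside.*

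*Proof.* This is a conditional randomization argument (cf. Zhang and Zhao, 2023). Given $\mathcal O$, generate each patient's PFS time under both treatments from its conditional laws, independently of the assignments. Condition on all these times.

For $i\in\mathcal D$, both potential PFS dates are strictly before $A$. Changing assignments within $\mathcal D$ therefore changes neither the order statistic $A$ nor $\mathcal D$. The assignment vectors thus split into classes, in each of which $A$ and the assignments outside $\mathcal D$ are fixed and those inside are free. Conditioning on the class gives the stated law, which does not depend on the potential PFS times. $\square$

### A.2 The exact procedure

We suppress $J$ where possible and write $|x|$ for the maximum norm. The next two lemmas are deterministic.

**Lemma 4.** *For any vectors $x_k$, with $S=\sum_kx_k$ and $V=\sum_kx_kx_k^\top$,*
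$$\Bigl|\sum_kx_k^\top u(S-x_k,V-x_kx_k^\top)-\bigl\{h(S,V)-\alpha\bigr\}\Bigr|\le K\varepsilon^{-3}\sum_k|x_k|^3 .$$
*Moreover, $|x^\top u|\le K|x|/\varepsilon$ everywhere.*

*Proof.* The function $h$ is the convolution of an indicator with the reflected density of $(\varepsilon\eta,\varepsilon^2Q)$. Its first derivatives in $s$ are therefore bounded by $\varepsilon^{-1}$ times the corresponding $L^1$ norms in $K$. Its third derivatives in $s$, and its mixed derivatives $\partial_{s_i}\partial_{V_{jk}}h$, are bounded by $\varepsilon^{-3}$ times the corresponding norms. This proves the last assertion.

Given $Q$, the vector $G_V+\varepsilon\eta$ has law $\mathcal N(0,V+\varepsilon^2Q)$. By (2), $\mathbb E\,h(G_V,V)=\alpha$. Differentiate $\mathbb E\,h(\beta s+\sqrt{1-\beta^2}G_V,V)$ in $\beta$, use Gaussian integration by parts, and integrate over $[0,1]$. This yields
$$s^\top u(s,V)-\operatorname{tr}\bigl(V\nabla_su(s,V)\bigr)=h(s,V)-\alpha. \tag{9}$$

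Fix $x=x_k$ and put $V'=V-xx^\top$, which is positive semidefinite. Let $K_3$ and $K'$ be the parts of $K$ from third and mixed derivatives. Taylor's formula and $\int_0^1\beta^2/2\,d\beta=1/6$ give
$$\bigl|x^\top u(S-x,V)-x^\top u(S,V)+x^\top\nabla_su(S,V)\,x\bigr|\le\tfrac16K_3\varepsilon^{-3}|x|^3 .$$

Next replace $V$ by $V'$ in $x^\top u(S-x,V)$. Changing the second argument of $h$ costs at most $K'\varepsilon^{-3}|x|^3$. To change the Gaussian vector, write $G_V=G_{V'}+\gamma x$ with an independent standard normal $\gamma$. The linear Taylor term has mean zero, so removing $\gamma x$ costs at most
$$\int_0^1\frac{1-\beta^2}{2}\,d\beta\;K_3\varepsilon^{-3}|x|^3=\tfrac13K_3\varepsilon^{-3}|x|^3 .$$
Sum over $k$ and apply (9) at $s=S$. $\square$

**Lemma 5.** *All dates used in (4) are at or before the corresponding cutoffs, and (5) holds for every data set.*

*Proof.* Order the trigger dates for analysis $l$, breaking ties by patient index. The $j$-th date outside block $k$ has some rank $\sigma(j)$ among all dates. The map $\sigma$ is strictly increasing, and $j\le\sigma(j)\le j+b$. Hence $\sigma(\nu_l)\le d_l$, which is the first claim.

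Both $\nu_l$ and $\sigma(\nu_l)$ are uniform on sets of $w$ integers, and these sets share at least $w-b$ elements. For fixed data, the laws of $\tau(\nu)$ and $\tau^{-k}(\nu)$ therefore have total variation distance at most $Lb/w$.

Since $|x_k|\le|\mathcal B_k|/\sqrt n$ at all dates, Lemma 4 gives $\sum_k\sup_{\mathbf t}|g_k(\mathbf t)|\le K\sqrt n/\varepsilon$. Consequently,
$$\Bigl|\Psi-\mathbb E_\nu\sum_kg_k(\tau(\nu))\Bigr|\le\frac{2Lb}{w}\cdot\frac{K\sqrt n}{\varepsilon}.$$
Now apply Lemma 4 at each $\tau(\nu)$, using $\sum_k|x_k|^3\le b^2/\sqrt n$. $\square$

**Theorem 2.** *Consider any Gaussian procedure, any distribution in the model of Section 2, and any $n,b,w,\varepsilon$ as in Section 3.2. Conditionally on the assignments and entry dates, the procedure of Section 3 has the following properties.*

*(i) Under $H_J$, the local test of $H_J$ rejects by the last analysis with probability exactly $\alpha$.*

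*(ii) The FWER is at most $\alpha$, whichever hypotheses are true.*

*(iii) If the Gaussian procedure is consonant, the FWER under $H_{\mathcal E}$ is exactly $\alpha$, provided the trial is not stopped early without a rejection.*

*Proof.* By Lemma 5, the right side of (6) is within $\alpha/(2m)$ of $\alpha$, so it is a probability. Given the data, the total probability of rejecting $H_J$ locally is
$$(1-\lambda)(\alpha+\Psi^J+B^J)+\lambda\alpha-(1-\lambda)B^J=\alpha+(1-\lambda)\Psi^J .$$

Fix $k$ and $\nu$. Condition on the assignments, the entry dates and all outcomes outside block $k$. This fixes $\mathbf t=\tau^{-k}(\nu)$. It also fixes $S(\mathbf t)-x_k(\mathbf t)$ and $V(\mathbf t)-x_k(\mathbf t)x_k(\mathbf t)^\top$, which are sums over the other blocks.

The components of $u^J$ for endpoints outside $J$ vanish. The components of $x_k(\mathbf t)$ for endpoints in $J$ have conditional mean zero, by independence and Lemma 1(i). Thus $g_k^J(\tau^{-k}(\nu))$ has mean zero, and so does $\Psi^J$. This proves (i).

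Any false rejection requires local rejection of the intersection of all true hypotheses. This proves (ii).

For (iii), it suffices to show that both branches are consonant. The ordinary branch is consonant by assumption. If the correction branch rejects $H_{\mathcal E}$ locally, then $\zeta\le\alpha(1+\frac1{2m})$. For every $J\ne\mathcal E$ containing $E^*$, it follows that
$$\zeta_J\le\Bigl(1-\frac1m\Bigr)\Bigl(1+\frac1{2m}\Bigr)\alpha\le\Bigl(1-\frac1{2m}\Bigr)\alpha .$$
All these $H_J$ are locally rejected, and hence $H_{E^*}$ is rejected. $\square$

For the last result, let the patients be i.i.d. from a fixed law whose event times have bounded marginal densities. Form the blocks independently of the data, and use (7). Let $d_l=\lceil r_ln\rceil$. Assume that the distribution function of the $l$-th trigger date has value $r_l$ and a positive derivative at some $t_l$.

Under $H_J$, put $\mathbf U_J=(U_E(t_l))_{E\in J,\,l\le L}$ and let $\Sigma_J$ be its limiting covariance. Our benchmark is the Gaussian local test applied to $(\mathbf U_J,\Sigma_J)$. It knows the limiting dates and the true covariance, and it is the test that the procedure of Danzer et al. approximates.

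**Theorem 3.** *Let the Gaussian procedure be the same for all $n$.*

*(i) Assume $H_J$ and that $\Sigma_J$ is positive definite. Suppose the indicators of the $\mathcal R_l^J$, as functions of the $J$-components, are continuous at $(y,\Sigma_J)$ for almost every $y$. With probability tending to one, the exact local test and the benchmark make the same decision at every analysis. This also holds under every contiguous sequence of alternatives.*

*(ii) Suppose $E$ has a fixed benefit at $t_l$, that is, $U_E(t_l)/\sqrt n\to\mu<0$ in probability. Then the standardized $(E,l)$-component of (3) tends to $-\infty$ in probability. Every local test with a bounded critical value for this component therefore rejects by analysis $l$ with probability tending to one.*

*Proof.* Since $\lambda\to0$, we need only consider the ordinary branch, and the perturbations by $\eta$ and $Q$ are negligible. Write $\mathbf t_0=(t_1,\dots,t_L)$. We have $\tau_l(\nu_l)-t_l=O_{\mathbb P}(n^{-1/4})$, so we may restrict the dates to the intervals $|t-t_l|\le n^{-1/5}$.

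(i) All statements refer to components in $J$. At $\mathbf t_0$, apply Lemma 1(ii) to each block and to the whole sample. The block errors are independent and centred. Each component of $S(\mathbf t_0)$ and $\mathbf U_J$ therefore differs from the corresponding $n^{-1/2}\sum_i\psi_i$ by a term with second moment $O((1+\log b)/b)$.

This proves $S(\mathbf t_0)-\mathbf U_J\to0$ and, by the central limit theorem, $\mathbf U_J\overset{\mathcal D}{\to}\mathcal N(0,\Sigma_J)$. It also gives $\mathbb E\,V(\mathbf t_0)\to\Sigma_J$. The entries of $V(\mathbf t_0)$ have variance $O(b^2/n)$, so $V(\mathbf t_0)\to\Sigma_J$ in probability.

It remains to move the dates. The process $W_E^{\mathcal B_k}(t)$ can change only at dates $R_{i'}+T_{E,i}$ with $i,i'\in\mathcal B_k$. By boundedness of the densities, it changes in an interval of length $\ell$ with probability $O(b^2\ell)$. The largest change in an entry of $V$ over our intervals thus has expectation $O(b^3n^{-1/5})$.

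For $S$, take a grid of mesh $1/n$. At a grid point, the difference from the value at $t_l$ is a sum of independent centred terms. Each is bounded by $2b/\sqrt n$, and their total variance is $O(b^3n^{-1/5})$. Bernstein's inequality and a union bound show that these differences vanish uniformly.

The number of blocks that change within one grid cell is a sum of independent indicators with mean $O(b)$. By Chernoff's bound, it is at most $\log^2n$ in all cells with probability tending to one. Each such block contributes at most $2b/\sqrt n$. Hence $S(\tau(\nu))-S(\mathbf t_0)\to0$ in probability.

The inputs of the two tests thus differ by $o_{\mathbb P}(1)$, and the continuity assumption gives agreement. Contiguity preserves events of vanishing probability.

(ii) For full blocks, bounded convergence gives $\mathbb E\,W_E^{\mathcal B_k}(t_l)/b\to\mu$. The variance of $S_{E,l}(\mathbf t_0)$ is at most $b$, so $S_{E,l}(\mathbf t_0)/\sqrt n\to\mu$ in probability. Moving the date changes this ratio by $O_{\mathbb P}(b^2n^{-1/5})$, by the count of changing blocks above. Finally, the diagonal entries of $V$ never exceed $b=o(n)$. $\square$
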